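# CENTERED CLIMBING AND STEEPEST EDGE CAN MISS THE OPTIMUM IN LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ladder algorithm of Liu and Ding chooses its entering constraint by dividing each violation by a centerline weight with a parameter $\tau$. We construct one problem in six variables, with smooth data, unit normals, a compact feasible region and a Slater point, on which this rule fails for every $\tau<1$. From a suitable artificial initial ladder, and without any ties, the objective values tend to $0$ while the optimal value is $1$. The same problem defeats the steepest-edge rule in every norm. We also determine how much centering can be kept. Let $0<\tau<1$ and raise the weight to a power $p$. With lexicographic tie-breaking, the algorithm converges in value on all such problems in $n$ variables if $p<1/n$. For $n\ge10$, it can fail whenever $2/(n-7)\le p<1$.

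## 1. Introduction

Simplex-type methods for linear semi-infinite programming (LSIP) keep $n$ constraints and exchange one at a time ([4]). The classical entering constraint is the most violated one. Liu and Ding [9], extending a linear programming method ([8], see also [3]), measure violation along the centerline of the current ladder instead. A parameter $\tau$ interpolates between this measure ($\tau=0$) and the classical one ($\tau=1$). Their convergence statement, Theorem 3.1(b.3) of [9], assumes that the largest violation tends to zero. We ask whether this assumption can be removed.

The centered rule is a relative of the steepest-edge rule [5], since both divide the violation by a measure of the size of the pivot column. On finite programs, steepest edge can take exponentially many steps ([1, 6]) and can cycle under degeneracy ([7]), but a nondegenerate run always reaches the optimum. In an infinite-dimensional setting, Smith and Ryan [10] prove convergence in value for a steepest-edge method under structural assumptions. For LSIP, Vanderbei [11] showed that affine scaling can converge to a non-optimal point. We know of no earlier nondegenerate example of this kind for the centered or the steepest-edge rule.

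In this paper we give such an example for all $\tau<1$ and all norms at once. As in the small cycling examples of [7], a short pattern of exchanges repeats, but here the objective increases at every step. We then consider the natural repair of raising the weight to a power $p<1$, and show that the critical exponent is of order $1/n$.

We consider the following problem, with optimal value $V^*$.

**Problem P.**
$$\min\ c^Tx\quad\text{s.t.}\quad a(t)x-b(t)\le0\ \text{ for } t\in[0,1].$$
Here $x\in\mathbb R^n$, $c\ne0$, and $a(t)$ is a row vector.

**Assumption 1.** The functions $a$ and $b$ are $C^\infty$, and $\|a(t)\|=1$ for all $t$.

**Assumption 2.** The feasible region is compact and contains a Slater point.

A problem satisfying both is called *regular*. Regular problems satisfy all the standing assumptions of [9]. We often write a constraint as $f\le0$ with $f$ affine, and denote the linear part of $f$ by $\nabla f$.

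Section 2 defines the rules and proves convergence for $p<1/n$. Section 3 gives the example in six variables. Section 4 shows that the bound $1/n$ has the right order, and Section 5 is a summary.

## 2. A convergence result

A *ladder* is a set of $n$ constraints whose normals, the rows of a matrix $A$, are independent and satisfy $-c^T=\lambda A$ with $\lambda\ge0$. It is *nondegenerate* if $\lambda>0$. Its *ladder point* $x$ makes all $n$ constraints active, and satisfies $c^Tx\le V^*$. An *artificial* ladder contains a constraint $c^Tx\ge-M$ with $-M<V^*$.

The pivot column of a constraint and the center vector of the ladder are
$$\alpha(t)=a(t)A^{-1},\qquad v=-A^{-1}[1;\dots;1].$$
Thus $a(t)v=-\sum_i\alpha_i(t)$.

A rule gives each constraint a weight $W$ and the *score* $(a(t)x-b(t))/W$. An iteration *picks* a violated constraint of largest score and *drops* a constraint minimizing $\lambda_i/\alpha_i$ over $\alpha_i>0$. Ties in this ratio test are broken lexicographically ([2]). A violated constraint of weight zero has infinite score. Among constraints with the same normal only the tightest is a candidate, which is automatic for positive weights.

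A run ends when no constraint is violated. The algorithm of [9] also stops once the largest score is below a tolerance $\varepsilon$. Its weight is
$$W_\tau=\sqrt{\tau+(1-\tau)|a(t)v|^2}.$$

An exchange gives the pick a multiplier $\mu$ and changes the old multipliers to $\lambda-\mu\alpha$. This yields a fact that we use throughout:

(D) If exchanging some constraint for the pick produces a nondegenerate ladder, then that constraint is the unique outcome of the ratio test.

**Definition 2.1.** A rule is *normalized* if its weight is a function $W(\alpha)\ge0$ such that, for some seminorm $N$ and constant $K$,
$$|W(\alpha)-N(\alpha)|\le K\quad\text{and}\quad\Big|\sum_i\alpha_i\Big|\le K\,N(\alpha)\qquad\text{for all }\alpha.$$

The centered rule is normalized for $0\le\tau<1$. So is the steepest-edge rule $W=\|[1,-\alpha]\|$, which measures the edge in the space of multipliers, for any norm on $\mathbb R^{n+1}$. We call the rule with weight $W_\tau^{\,p}$ the *damped centered rule*.

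**Theorem 2.2.** *Let problem P be regular and let $0\le p<1/n$. Suppose that all weights satisfy*
$$K^{-1}(1+N(\alpha))^p\le W\le K(1+N(\alpha))^p$$
*for a fixed seminorm $N$ and constant $K$. Then every run either ends at an optimal solution or satisfies $c^Tx^k\to V^*$. In particular, this holds for $\tau=1$, and for the damped centered rule with $0<\tau<1$ and $p<1/n$.*

**Proof.** A feasible ladder point is optimal, and the values $c^Tx^k$ are nondecreasing. So suppose that an infinite run has $c^Tx^k\le V^*-\delta$ for all $k$, with $\delta>0$. The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ do not depend on $k$.

Let $\Phi_k$ be the largest violation at $x^k$, and let $\bar x$ be a Slater point with margin $\sigma$. The point $(\sigma x^k+\Phi_k\bar x)/(\sigma+\Phi_k)$ is feasible. Its objective value gives $\Phi_k\gtrsim1$, and its boundedness then gives $\Phi_k\gtrsim\|\xi^k\|$, where $\xi^k=[x^k;1]$.

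*Step 1. The picks are uniformly violated.* Represent each constraint by the row $u(t)=[a(t),-b(t)]$, and let $U_k$ consist of the rows of the $k$-th ladder. Let $\varphi_k$ be the violation of the pick. Then $\psi_k=\varphi_k/\|\xi^k\|$ is the distance from its row to the row space of $U_k$. Put $m_k=\min\{1,\psi_0,\dots,\psi_{k-1}\}$.

Apply Gram–Schmidt to the rows of $U_k$, oldest first. The oldest row and any initial rows contribute lengths $\gtrsim1$. Every other row contributes at least $m_k$, because all older rows were in the ladder when it was picked. The rows are bounded, so $U_k$ has a right inverse $U_k^+$ of norm $O(\kappa)$, where $\kappa=m_k^{1-n}$.

A constraint with violation $\varphi>0$ satisfies $u=\alpha U_k+\varphi e$, where $e=[0,\dots,0,1]$. Hence
$$N(\alpha)=\varphi\,N(eU_k^+)+O(\kappa).$$
Let $\alpha'$ belong to the pick and $\alpha''$ to a most violated constraint, and put $\zeta=\varphi_k/\Phi_k\le1$. The last estimate gives
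$$1+N(\alpha'')\lesssim \frac{\kappa}{\zeta}\,(1+N(\alpha')).$$
The pick has the largest score, so $\zeta\gtrsim(\zeta/\kappa)^p$. Therefore, for some $K_0\in(0,1]$,
$$\psi_k\ge K_0\,m_k^{\nu},\qquad \nu=\frac{(n-1)p}{1-p}<1 .$$
By induction, $m_k\ge K_0^{1/(1-\nu)}$ for all $k$. By the same Gram–Schmidt argument, the square matrices formed by $U_k$ and the row of the pick have uniformly bounded inverses.

*Step 2. The run cannot be infinite.* Count each entry of a constraint as a new constraint. Let $S$ be the set of constraints that are never dropped, so that $|S|<n$. Consider only ladders containing $S$.

Put $c_0=c$, and let $-c_1^T,\dots,-c_n^T$ be the initial normals. The lexicographic rule ensures that, for each constraint of each ladder, the first nonzero multiplier with respect to $c_0,c_1,\dots,c_n$ is positive. Let $j$ be least such that $c_j^T$ is not spanned by the normals of $S$. Outside $S$ the multipliers for $c_0,\dots,c_{j-1}$ vanish, so those for $c_j$ are nonnegative.

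The increment of $z_k=c_j^Tx^k$ equals $\varphi_k$ times the new multiplier of the pick for $c_j$. Thus $z_k$ is nondecreasing. The unit rows $g_k$ in the directions $[-c_j^T,z_k]$ therefore move monotonically along a half circle, and $\sum\|g_{k+1}-g_k\|<\infty$.

Each $g_k$ is a combination of the rows of $U_k$. By Step 1, the coefficients change by $O(\|g_{k+1}-g_k\|)$ in one iteration. So they converge in $\ell_1$, and their limit is supported on $S$. Hence the unit row $\lim g_k$ is a combination of the rows of $S$. Its first $n$ entries form a multiple of $c_j^T$, which must be zero by the choice of $j$. The normals of $S$ are independent, so the whole combination is zero, a contradiction. ∎

The scaling $Av=-[1;\dots;1]$ matters when $0<\tau<1$. If $v$ is rescaled to unit length, the weights lie in $[\sqrt\tau,1]$, and Theorem 2.2 applies with $p=0$. The negative results below concern $v$ as defined above.

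## 3. Failure of normalized rules

### 3.1. A smooth index curve

Our examples are built from countably many constraints. The next lemma places them on a curve.

Let $\mathcal F$ consist of finitely many affine functions on $\mathbb R^n$, $n\ge2$, and finitely many sequences $(f_j)$ of such functions. Each sequence comes with numbers $\delta_j>0$, and both $\delta_j$ and $\|f_{j+1}-f_j\|$ tend to zero geometrically. A *connector of index $j$* is a convex combination of $f_j-\delta_j$ and $f_{j+1}-\delta_j$. We also count $\lim f_j$ as a connector.

**Lemma 3.1.** *Suppose that the members of $\mathcal F$ and the connectors have nonzero linear parts. Let $X\subset\mathbb R^n$ be bounded. Then there are $a,b$ satisfying Assumption 1 such that, up to positive factors:*

1. *every member of $\mathcal F$ is a constraint;*
2. *every constraint is negative on $X$, or is obtained from a member or a connector by subtracting a nonnegative constant.*

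**Proof.** For each sequence, follow the polygonal path
$$f_0,\ f_0-\delta_0,\ f_1-\delta_0,\ f_1,\ f_1-\delta_1,\ \dots$$
Traverse its $i$-th edge in time proportional to $i^{-2}$, using a fixed smooth step function that is flat at both ends. The edge lengths decay geometrically, so all derivatives tend to zero and the path extends smoothly to its limit.

Join the finitely many pieces in the same smooth way. At each junction, lower the constant term sufficiently, move the linear part while avoiding zero and keeping the function negative on $X$, and raise the constant term again. Finally, divide by the norm of the linear part. ∎

At a ladder point in $X$, only members of $\mathcal F$ and connectors can therefore be picked.

### 3.2. The example

**Theorem 3.2.** *There is a regular problem in six variables, with a unique optimal solution and $V^*=1$, that has the following property. For every normalized rule there is an artificial initial ladder from which:*

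*(a) the run is infinite, every pick and drop is unique, every ladder after the first is nondegenerate, and the ladder points are bounded;*

*(b) the objective values are negative and tend to $0$, and every ladder point violates some constraint by at least $1/\sqrt6$;*

*(c) the largest score has limit inferior $0$.*

By (c), the stopping test of [9] is triggered at every tolerance. By (b), the point at which this happens is far from feasible and far from optimal.

**Proof.** The variables are $y_0,y_1,z,w,s_1,s_2$, and the objective is $z+s_2$. Put
$$\gamma_j=2^{-j},\qquad e_j=(-1)^{\lfloor j/2\rfloor},\qquad Y_j=e_j\,y_{j\bmod2},$$
so that $Y_{j+2}=-Y_j$. Let $j_0$ be a large absolute constant. The family $\mathcal F$ consists of $z+s_2-4$ and
$$
\begin{aligned}
f_j^\pm&=-z-4\gamma_j-\gamma_j^2Y_{j-1}\pm\big(e_jw+\gamma_j(Y_j-1)\big),&&j\ge j_0,\\
g_i^\pm&=1-z\pm(y_i+2y_{1-i}),&&i=0,1,\\
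q_h^\pm&=\pm4s_1-3s_2+hw,\qquad q_h^0=-s_2-hw,&&h=1,\tfrac12,\tfrac14,\dots
\end{aligned}
$$
The $f_j^\pm$ form eight sequences, according to the sign and $j \bmod 4$, with $\delta_j=30\gamma_j$. The functions $q$ form three sequences, with $\delta=h$. Apply Lemma 3.1 with $X=[-6,6]^6$. Note that
$$-s_2=\tfrac18(q_h^++q_h^-+2q_h^0),\qquad w=\tfrac1{8h}(q_h^++q_h^--6q_h^0).\tag{1}$$

The constraints $g$ force $z\ge1$, with equality only if $y=0$. The constraints $q$ force $s_2\ge0$, with equality only if $s_1=w=0$. Together with $z+s_2\le4$, they bound all variables. The point with $z=1$ and all other coordinates zero is feasible, so it is the unique optimum. The point with $z=2$, $s_2=1$ and all other coordinates zero is a Slater point.

*Step 1. The ladders.* Given the rule, fix a small $h$. Consider $k>j_0$ with $\gamma:=\gamma_k\le h^2$. Every ladder below contains $q_h^+,q_h^-,q_h^0$, so its ladder point has $s_1=s_2=w=0$. The table gives the other three constraints and the ladder point, with errors $O(\gamma^2)$ in $z$ and $O(\gamma)$ in $Y$.

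| Ladder | Other constraints | $z$ | $Y_k$ | $Y_{k+1}$ |
|---|---|---|---|---|
| $L_k$ | $f_{k-1}^+,\ f_k^-,\ f_k^+$ | $-4\gamma$ | $1$ | $-3$ |
| $L_k'$ | $f_k^-,\ f_k^+,\ f_{k+1}^-$ | $-4\gamma$ | $1$ | $5$ |
| $L_k^0$ | $-z-s_2-3\gamma,\ f_k^+,\ f_{k+1}^-$ | $-3\gamma$ | $2$ | $3$ |

Each system is nonsingular, and $L_k^0$ is an artificial ladder. For the other two, use these multipliers:

- In $L_k$, put $\mu=\gamma/(2+\gamma)$ on $f_{k-1}^+$ and $(1-\mu)/2\mp2\gamma\mu$ on $f_k^\pm$.
- In $L_k'$, put $\mu=2\gamma/(1+2\gamma)$ on $f_{k+1}^-$ and $(1-\mu)/2\pm\gamma\mu/8$ on $f_k^\pm$.

Each combination has linear part $-z+O(\gamma)w$. By (1), the multipliers of $q_h^+,q_h^-,q_h^0$ are then $\frac18,\frac18,\frac14$ up to $O(\gamma/h)$. So $L_k$ and $L_k'$ are nondegenerate ladders.

*Step 2. The weights.* Fix one of these ladders, with ladder point $x$. Let $d$ be the direction with $w=1$ and $s_1=s_2=0$ along which its three tabulated constraints are constant. Define the *residual* of a function $f$ by $\rho(f)=\nabla f(d)$.

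Two consecutive indices $l$ occur among the functions $f_l^\pm$ of the ladder. For both, $y_{l\bmod2}(d)=-(1+O(\gamma))/\gamma_l$. Also $z(d)=O(\gamma)$. Taking the $l$ with $l\equiv j \pmod 2$, we obtain
$$\rho(f_j^\pm)=\pm e_j(1-\gamma_j/\gamma_l)+O(\gamma+\gamma_j+\gamma_j^2/\gamma),\qquad |\rho(g_i^\pm)|\ge\frac{2-O(\gamma)}{\gamma}.\tag{2}$$

Call $f_j^\pm$ *near* if $j=l$. Call the other $f_j^\pm$, and the $g_i^\pm$, *far*. For a far $f_j^\pm$, the ratio $\gamma_j/\gamma_l$ is a power of $4$ other than $1$, so the relative error in (2) is $O(\gamma_{j_0})$.

For any of these functions, $\nabla f-\rho(f)w$ is a combination of the ladder normals with coefficients $O(1+\|\nabla_yf\|/\gamma)$. For far functions this bound is $O(|\rho(f)|)$, and $|\rho(f)|\ge\frac12$.

Let $\omega$ be the coefficient vector of $w$ with respect to the unit normals of the ladder. By (1), $\|\omega\|=O(1/h)$ and
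$$\sum_i\omega_i=\frac{2\sqrt{25+h^2}-6\sqrt{1+h^2}}{8h}\ge\frac1{6h}.$$
Hence $N(\omega)\ge1/(6Kh)$. A far function has pivot column $\alpha=\rho(f)(\omega+O(1))/\|\nabla f\|$. Its score is therefore
$$\frac{f(x)}{|\rho(f)|}\cdot\frac{1+O(h)}{N(\omega)}.\tag{3}$$
The constant in (3) depends on the rule, but those in (2) do not.

We next account for the connectors. We have $f_j^\pm(x)\le5\gamma+3\gamma_j$, so connectors of index $j\le k+2$ are satisfied. For $j\ge k+3$, both ends of a connector are far and have residuals of the same sign. Thus (3) holds for the connector, and its ratio $f(x)/|\rho(f)|$ is at most the larger ratio of its ends. The same estimates pass to the limits. The functions $q$, their connectors and $z+s_2-4$ are not violated.

*Step 3. The picks.* At $L_k'$ and $L_k^0$, the only violated near function is $f_{k+1}^+$. Its value is $4\gamma+O(\gamma^2)$ and $2\gamma+O(\gamma^2)$, respectively. Its pivot column is $O(1+\gamma/h)=O(1)$, so its score is at least a fixed multiple of $\gamma$. Every far function has $f(x)/|\rho(f)|\le O(\gamma)$, and so has score at most $O(h\gamma)$. For small $h$, the pick is $f_{k+1}^+$.

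At $L_k$ no near function is violated, since $f_{k-1}^-(x)=-8\gamma+O(\gamma^2)$. Moreover,
$$f_j^\pm(x)=4\gamma-4\gamma_j\pm\gamma_j(Y_j-1)+O(\gamma^2+\gamma_j^2),\qquad |Y_j-1|\le4+O(\gamma).$$
This gives the following leading terms. The errors in the last column are $O(\gamma_{j_0})$.

| Function | Value | Absolute residual | Ratio divided by $\gamma$ |
|---|---|---|---|
| $f_{k+1}^-$ | $4\gamma$ | $3/4$ | $16/3$ |
| $f_{k+1}^+$ | $0$ | $3/4$ | $0$ |
| $f_{k+2}^\pm$ | $\le7\gamma/2$ | $3/4$ | $\le14/3$ |
| other far $f_j^\pm$ | $\le4\gamma$ | $\ge15/16$ | $\le64/15$ |
| $g_i^\pm$ | $\le8$ | $\ge2/\gamma$ | $\le4$ |

Fix $j_0$ so that these errors are below $1/10$. This choice does not involve the rule. For small $h$, (3) shows that the pick is $f_{k+1}^-$, with score $O(\gamma)$.

By (D), the run is
$$L_k^0\to L_{k+1}\to L_{k+1}'\to L_{k+2}\to L_{k+2}'\to\cdots.$$
At each ladder point some $g_i^\pm$ is at least $1-z>1$, and $\|\nabla g_i^\pm\|=\sqrt6$. Statements (a)–(c) follow. ∎

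## 4. Failure of damped rules

**Theorem 4.1.** *Let $0<\tau<1$, let $r\ge2$ be an integer, let $1/r\le p<1$, and let $n\ge2r+6$. There are a regular problem in $n$ variables and an initial ladder for which the damped centered rule has the following run. All ladders are nondegenerate, every pick and drop is unique, the ladder points are bounded, and $c^Tx^k\to0$ while $V^*\ge7$.*

The construction uses a chain of $r+1$ constraints, each picked with violation of order $\gamma^p$, to hold the center vector at length of order $1/\gamma$. Two blocks of variables allow a new chain to be installed before the old one is broken.

**Proof.** It suffices to treat $n=2r+6$. Each further variable can be added to the objective and confined to $[0,1]$, with its lower bound in every ladder.

We choose small numbers $\eta$ and then $h$, and after them a large $j_0$. Constants in $O(\cdot)$ depend only on $r,p,\tau$.

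*Step 1. The functions.* The variables are $z,w,s$, then $y_0,y_1,y_2$, and $u_{0,i},u_{1,i}$ for $1\le i\le r$. Put
$$\gamma_j=2^{-j},\qquad\sigma_j=\gamma_j^{\,p},\qquad\theta_j=\gamma_j^{(1-p)/(r-1)}.$$
Then $\sigma_j\theta_j^{r-1}=\gamma_j$. Since $pr\ge1$, the ratio $\sigma_j/\theta_j$ is nonincreasing and at most $1$. Put
$$Y_j=(-1)^{\lfloor j/3\rfloor}y_{j\bmod3},\qquad U_{j,i}=(-1)^{\lfloor j/2\rfloor}u_{j\bmod2,\,i}-1,$$
so that $Y_{j+3}=-Y_j$ and $U_{j+2,i}=-U_{j,i}-2$. Define
$$S_j=Y_j-1,\qquad Q_j=-w-\gamma_jS_j-\gamma_{j+1}Y_{j+1}+\gamma_{j+2}S_{j-1},\qquad R_j=Q_j-\gamma_{j+1}S_{j-1}.$$

For $j\ge j_0$, *chain $j$* consists of
$$
\begin{aligned}
H_{j,0}&=R_j-\sigma_jU_{j,1},\\
H_{j,i}&=Q_j+(\sigma_j/\theta_j)U_{j,i}-\sigma_jU_{j,i+1}\qquad(1\le i<r),\\
H_{j,r}&=Q_j+\sigma_jU_{j,r}.
\end{aligned}
$$
With numbers $0<\epsilon_j\le\gamma_j^2$ to be chosen, also put
$$Z_j=-z-\sigma_j-Q_j+\epsilon_jT_j,\qquad T_j=Y_{j+1}+\sum_i(U_{j,i}+U_{j+1,i}),$$
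and $G=10+y_0+y_1+y_2-z$.

Two identities will be used. By telescoping, with $\kappa_j=\theta_j^{r-1}+\sum_{i=0}^{r-1}\theta_j^i$,
$$\sum_{i=0}^{r-1}\theta_j^iH_{j,i}+\theta_j^{r-1}H_{j,r}+\gamma_{j+1}S_{j-1}=\kappa_jQ_j.\tag{4}$$
Directly from the definitions,
$$\nabla Q_j=\nabla Q_{j-1}+(\gamma_{j-1}+\gamma_{j+2})\nabla S_{j-1}.\tag{5}$$

*Step 2. The intended run.* In Steps 2 and 3 we work in the subspace $w=s=0$ and minimize $z$. Let $k\ge j_0+2$, and write $\gamma,\sigma,\theta$ for $\gamma_k,\sigma_k,\theta_k$. For $0\le i\le r$, let
$$D_{k,i}=(\text{chain }k-1)\cup\{S_{k-2},S_{k-1}\}\cup\{H_{k,l}:l<i\}\cup\{H_{k-2,l}:l>i\}.$$
Obtain $D_{k,r+1}$ from $D_{k,r}$ by replacing $H_{k-1,0}$ with $H_{k,r}$. Then replacing $S_{k-2}$ with $S_k$ gives $D_{k,r+2}:=D_{k+1,0}$.

*Stage $k$* is the sequence of exchanges
$$(Z_{k-1},D_{k,0})\to(Z_k,D_{k,0})\to(Z_k,D_{k,1})\to\cdots\to(Z_k,D_{k,r+2}).$$
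Its intended picks are $Z_k,H_{k,0},\dots,H_{k,r},S_k$, in this order. Its last set is counted as belonging to stage $k+1$.

Each set determines a unique point. In stage $k$ we have $Y_{k-1}=Y_{k-2}=1$, and $z=-\sigma_l+O(\gamma)$ when $Z_l$ is in the set.

For $D_{k,i}$ with $i\le r$, identity (4) gives $Q_{k-1}=0$. Hence $Y_k=0$, all $U_{k-1,l}$ vanish, and $Q_k=R_k=3\gamma/2$. The remaining equations are triangular and give
$$U_{k,l}=\tfrac32\theta^{r-l}(1+O(\theta))\quad(l\le i),\qquad U_{k,l}=-2+O(\theta)\quad(l>i).\tag{6}$$

For $D_{k,r+1}$, identity (4) gives $Q_k=0$. Hence $Y_k=3/2$, all $U_{k,l}$ vanish, $Q_{k-1}=-3\gamma/2$, and $U_{k-1,l}=O(\theta)$.

Thus the points are bounded, and $U_{j,l}\le O(\theta)$ for all $j$ and all $l<r$. Since $\theta_j$ and $\sigma_j/\theta_j$ are nonincreasing, there is a constant $K$ such that at every point of stage $k$,
$$H_{j,i}\le K\sigma_{\min(j,k)},\qquad Z_j\le K\sigma\ \ (j\ge k),\qquad Z_j\le0\ \ (j<k).\tag{7}$$
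For the last bound, if $Z_l$ is in the set and $j<l$, then $Z_j=\sigma_l-\sigma_j+O(\gamma_j)<0$.

*Step 3. The sets are nondegenerate ladders.* We show that $z$ increases along each edge of $(Z_k,D_{k,i})$, that is, when one function is made negative and the others are kept at zero. This is clear for the edge of $Z_k$. Along the other edges,
$$\Delta z=-\Delta Q_k+\epsilon_k\Delta T_k.$$
So it suffices to show that either $Q_k$ decreases, or $Q_k$ is constant and $T_k$ increases.

**Case 1: $i\le r$.** By (4) and (5), $\nabla Q_k$ is a strictly positive combination of the linear parts of chain $k-1$, $S_{k-2}$ and $S_{k-1}$. So $Q_k$ decreases along their edges.

Along the other edges, $y$ and all $U_{k+1,l}$ are constant. Each of the other constraints bounds one $U_{k,l}$ from below, by a constant or by an increasing function of a neighboring $U_{k,l\pm1}$. The system is triangular, so relaxing one of these bounds increases $T_k$.

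**Case 2: $i>r$.** By (4), $Q_k$ decreases along the edges of chain $k$ and of $S_{k-1}$. Along the other edges, $Q_k$ and all $U_{k,l}$ are constant.

Relaxing some $H_{k-1,l}$ increases $\sum_lU_{k+1,l}$, as in Case 1. Relaxing $S_{k-2}$ or $S_k$ increases $Y_{k+1}$, and changes each $U_{k+1,l}$ by only $O(\gamma/\sigma)$ times as much. In both situations $T_k$ increases.

Thus all multipliers are positive when $\epsilon_k$ is small. For $\epsilon_k=0$ they are at most $1$, by (4) and (5). Choose $\epsilon_k$ so that they lie in $(0,2]$.

*Step 4. The regular problem.* Give each function a scale $\eta_f$. The scale is $\frac12$ for $S_j$, it is $\eta$ for $Z_j$ and $G$, and it is $\eta^{i+2}$ for $H_{j,i}$. Replace $f$ by
$$\hat f=\eta_ff-hw+\beta_fs,$$
where $\beta_f\ge\frac12$ makes the normal a unit vector. Add the two constraints
$$-hw\pm\sqrt{1-h^2}\,s\le0,\tag{8}$$
and include them in every set. The points of Step 2 are unchanged.

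Take the objective $z+Bw$. The multipliers of the $\hat f$ are bounded independently of $k$ and $B$. So for large $B$ those of (8) are positive, and all the sets are nondegenerate ladders.

All these constraints hold with a uniform margin at a point with $y=u=s=0$, with $w$ large and $z$ larger still. Let $X$ be a bounded set containing this point and all the ladder points. Add box constraints that are strict on $X$.

Apply Lemma 3.1, splitting the $\hat Z_j$ and the $\hat H_{j,i}$ into sequences according to $j\bmod12$, with $\delta_j=K\sigma_j$. The result is a regular problem.

At a feasible point, (8) gives $w\ge0$ and $|s|\le2hw$, so $\eta_ff\le3hw$ for each $f$. Applying this to the $S_j$ and to $G$ gives $z\ge7-(18+3/\eta)hw$. Hence $V^*\ge7$ for large $B$.

*Step 5. The weights.* At a ladder of stage $k$, let $d$ be the direction with
$$w=1,\qquad Y_k=-1/\gamma,\qquad Y_{k+1}=Y_{k+2}=0,\qquad u=0,\qquad s=0.$$
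Choose its $z$-component so that the function $Z_l$ in the ladder is constant along $d$. Put $\rho(f)=\nabla f(d)$.

Let $m$ be the integer with $k+3m\in\{j,j+1,j+2\}$. Then
$$\rho(Q_j)=-1+(-1/8)^m.$$
The residual $\rho(R_j)$ is the same, except that it equals $-1-(-1/8)^m$ when $k+3m=j+2$. It follows that $z(d)=O(\gamma)$, and that $\rho(Z_j)=-\rho(Q_j)+O(\gamma)$ for $j\ge k$.

The residual vanishes on chains $k-1$ and $k$, on $H_{k-2,1},\dots,H_{k-2,r}$, and on $S_{k-1}$ and $S_{k-2}$. Hence the center vector is $v=d/h$, and the normal $a$ of $\hat f$ satisfies
$$av=\eta_f\,\rho(f)/h-1.\tag{9}$$

Call $Z_k$ and the chain functions just listed *near*. Take $\gamma_{j_0}\le h^2$. By (9), near functions have weights in $[\frac12,2]$.

All other $H_{j,i}$, and the $Z_j$ with $j>k$, satisfy
$$|\rho|\ge\frac{\gamma_{\min(j,k)}}{5\gamma}.$$
Let $h\le\eta^{r+2}/10$. By (7), (9) and $\sigma_j=\gamma_j^p$, their scores are at most
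$$O\!\left(\frac{\eta_f\,\sigma_{\min(j,k)}}{\big(\eta_f\,\gamma_{\min(j,k)}/(h\gamma)\big)^p}\right)=O\big(\eta^{1-p}(h\gamma)^p\big).\tag{10}$$

The same bound holds for $G$, whose value is $O(1)$ and whose residual is $\pm1/\gamma+O(\gamma)$. Connectors of index $j\le k$ are satisfied, by (7). For $j>k$, the two ends of a connector have residuals of the same sign, and its normal has length between $\frac12$ and $1$. So (10) also holds for these connectors and for the limits.

Since $p<1$, we can choose $\eta$ so that the bound (10) is below $(h\gamma)^p/4$.

*Step 6. The picks.* First, near functions that were dropped during the stage are satisfied. Once $H_{k-2,l}$ has been dropped, we have $U_{k,l}\ge0$ and so $U_{k-2,l}\le-2$. This makes $H_{k-2,l}$ negative, because $\theta$ and $\gamma/\sigma$ are small. Once $H_{k-1,0}$ has been dropped, (4) gives $H_{k-1,0}=\kappa_{k-1}Q_{k-1}<0$.

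Consider a ladder of the stage before $D_{k,r+1}$. No $S_j$ is violated. By Step 2, the intended pick has value at least $\frac12(2^p-1)\sigma$ if it is $Z_k$. By (6), it has value at least $\sigma$ if it is $H_{k,i}$.

The near functions that come later in the stage have values at most $K\sigma$, and scales at most $\eta$ times that of the intended pick. So for small $\eta$ their scores are smaller. The score of the intended pick is at least $\frac14(2^p-1)\eta^{r+2}\gamma^p$, which exceeds $(h\gamma)^p/4$ for small $h$. It is therefore the unique pick.

At $D_{k,r+1}$ no near function is violated, and $S_k$ is the only violated one among the six functions $S_j$. We have $\hat S_k=\frac14$ and, by (9), $|av|\le1/(h\gamma)$. Its score is at least $(h\gamma)^p/4$, so it is the unique pick.

By (D), the algorithm started at $(Z_{j_0+1},D_{j_0+2,0})$ follows the intended run forever. Its objective values are $O(\sigma_k)$ and tend to $0$. ∎

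**Corollary 4.2.** *Let $0<\tau<1$ and $n\ge10$. Let $p_n$ be the infimum of the exponents $p\ge0$ for which some run of the damped centered rule, on some regular problem in $n$ variables, neither ends at an optimal solution nor converges in value to $V^*$. Then*
$$\frac1n\le p_n\le\frac2{n-7}.$$

**Proof.** Apply Theorem 2.2, and Theorem 4.1 with $r=\lfloor(n-6)/2\rfloor$. ∎

## 5. Summary

With the center vector $v=-A^{-1}[1;\dots;1]$ and lexicographic tie-breaking, $\tau=1$ is the only parameter for which the centered climbing algorithm converges in value on every regular problem from every initial ladder. One problem in six variables defeats all other values of $\tau$, and the steepest-edge rule as well. For $0<\tau<1$, raising the weight to a power restores the guarantee, but only for powers of order at most $1/n$.

The initial ladders in our examples are specially chosen and depend on the rule, so the results do not describe typical performance. We have not determined the least dimension in which failure occurs, whether it occurs for analytic data, or the asymptotic constant in Corollary 4.2.
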